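# The Exact Error Floor for Decentralized Optimization with Biased Gradients and Nonnegative Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized methods that use biased gradients converge only to an error floor. For $n$ agents with relative bias $M_f\le 1/256$, absolute bias $\sigma_f^2$ and heterogeneity $\zeta^2$, Xu et al. proved a floor of $\mathcal O(M_f\zeta^2+\sigma_f^2)$ for momentum tracking and described it as unavoidable. We determine the best floor exactly, for all $M_f<1$ and $\zeta>0$, when each local loss is smooth, possibly nonconvex, and bounded below. The floor is measured in expected squared gradient norm, in the worst case over the dimension and the initial loss, and the lower bound covers all randomized algorithms. For $M_f\le 1-1/n$ it equals $(M_f\zeta^2+\sigma_f^2)/(1-M_f)$. Above this threshold, momentum tracking with equal weights can lose an unbounded factor, and an optimal method gives extra weight to one arbitrary agent. If moreover $\sigma_f=0$, the gradients are noisy, and the bound on the initial loss is large enough, the minimax error after $T$ iterations is $(n-1)\zeta^2+\Theta(T^{-1/4})$. In that regime no algorithm has both the optimal floor and the usual $T^{-1/2}$ rate.

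## I. Introduction

In decentralized stochastic optimization, $n\ge2$ agents exchange messages over a network in order to solve

$$\min_{\mathbf x\in\mathbb R^d}F(\mathbf x):=\frac1n\sum_{i=1}^n f_i(\mathbf x).\tag{1}$$

Agent $i$ sees only estimates of $\nabla f_i$. Compression and inexact computation make these estimates biased, and a standard model bounds the squared bias by $M_f\|\nabla f_i\|^2+\sigma_f^2$ [2]. With heterogeneous data, the local gradients do not vanish at a stationary point of $F$, so even a purely relative bias leaves an error.

Xu et al. [1] analyzed a momentum tracking method, Biased-DMT, in this model. For $M_f\le1/256$ they obtained the bound $\mathcal O(1/\sqrt{nT})+\mathcal O(M_f\zeta^2+\sigma_f^2)$. They regard the second term as irreducible, but give no lower bound.

We ask how far this bound can be improved when every $f_i$ is bounded below. This holds for the usual training losses, including the one in the experiments of [1], and it changes the problem. An adversarial oracle can hide a descent direction behind large local gradients that cancel. If each $f_i$ is bounded below, however, an algorithm can move to a place where one local gradient is small, and that agent's relative bias is then small too. A hard instance must remain hard at all such places.

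Our contributions are the following. They assume smooth nonnegative losses, $M_f<1$, and a heterogeneity bound $\zeta>0$.

- **Exact Floor.** We give a one-variable formula for the smallest floor that holds uniformly in the dimension and the initial loss. The lower bound allows randomization and free communication. Biased-DMT with one reweighted agent attains it.
- **A Threshold for Equal Weights.** Equal weights are optimal when $M_f\le1-1/n$. When $\sigma_f=0$, the optimal floor is $\min\{M_f/(1-M_f),\,n-1\}\zeta^2$, whereas Biased-DMT can stall at $M_f\zeta^2/(1-M_f)$. This happens although the assumptions treat all agents alike.
- **A Slower Optimal Rate.** For $\sigma_f=0$, $M_f>1-1/n$, noisy gradients and a large enough bound on the initial loss, the minimax excess over the floor is of order $T^{-1/4}$.

## II. Related Work

### A. Decentralized Optimization with Biased Gradients

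Gradient tracking [5] and momentum tracking [6] remove the effect of heterogeneity on decentralized SGD [4] when gradients are unbiased. For one agent with biased gradients, Ajalloeian and Stich [2] proved the floor $\sigma_f^2/(1-M_f)$ and showed that SGD can stall there. Our descent argument starts from their inequality. Other bias models are compared in [7], and [8] shows that averaging compressed local gradients can cause divergence. The closest decentralized results are the upper bounds of Jiang et al. [3] and Xu et al. [1]. Lower bounds on the individual losses are used in [9] to control sampling noise. Here they allow descent on a different objective.

### B. Lower Bounds

Carmon et al. [10] and Arjevani et al. [11] determined the complexity of finding stationary points with exact and with unbiased gradients. We borrow their use of random directions in high dimension, and our rate bound uses the hard function of [11] as a component. Shyam and Bullins [12] give complexity lower bounds for a single objective with absolutely biased derivatives. Floors caused by heterogeneity also arise in Byzantine-robust learning [13], [14], under a different corruption model. Our construction rotates gradients slowly on a logarithmic scale, a device familiar from the work of John [15].

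### C. Summary of Theoretical Comparisons

Table I lists the floors. Our instances satisfy the assumptions of [1], so our lower bounds also apply in that setting. In the range treated there, the order of the floor is optimal, and the constants $64$ and $16$ can both be lowered to $1/(1-M_f)$ for nonnegative losses.

**Table I. Floors for the squared gradient norm.**

| Result | Range | Floor | Matching lower bound |
|---|---|---|---|
| Biased SGD [2] | $n=1$, $M_f<1$ | $\sigma_f^2/(1-M_f)$ | for SGD |
| Biased-DMT [1] | $M_f\le1/256$ | $64M_f\zeta^2+16\sigma_f^2$ | none |
| This paper, $f_i\ge0$ | $M_f\le1-1/n$ | $(M_f\zeta^2+\sigma_f^2)/(1-M_f)$ | all algorithms |
| This paper, $f_i\ge0$ | $1-1/n<M_f<1$ | formula (4), equal to $(n-1)\zeta^2$ if $\sigma_f=0$ | all algorithms |

## III. Preliminaries

### A. Notations

Throughout, $n\ge2$, $0\le M_f<1$ and $\zeta>0$. Put

$$N=n-1,\qquad \kappa=\frac{M_f}{1-M_f},\qquad s^2=\frac{\sigma_f^2}{1-M_f}.$$

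Thus $M_f>1-1/n$ is equivalent to $\kappa>N$.

For vectors or scalars $\mathbf u_1,\dots,\mathbf u_n$, the mean is $\bar{\mathbf u}$, and

$$\operatorname{Var}(\mathbf u_i)=\frac1n\sum_i\|\mathbf u_i-\bar{\mathbf u}\|^2=\frac1{n^2}\sum_{i<j}\|\mathbf u_i-\mathbf u_j\|^2 .$$

For a probability vector $\pi$, write $\mathbf u_\pi=\sum_i\pi_i\mathbf u_i$ and $F_\pi=\sum_i\pi_if_i$. Hessians are measured in operator norm.

For $\alpha\ge1$, let $\beta\in(0,1]$ solve

$$(\alpha-1)\Big(\kappa+\frac1\alpha\Big)=N(1-\beta)\Big(\kappa+\frac1\beta\Big).\tag{2}$$

The right side decreases strictly from $\infty$ to $0$, so $\beta$ is unique and continuous in $\alpha$. Define

$$\mu=\frac{\alpha+N\beta}{n},\quad \Lambda=1+\kappa\mu,\quad \pi_1=\frac{1+\kappa\alpha}{n\Lambda},\quad \pi_2=\dots=\pi_n=\frac{1+\kappa\beta}{n\Lambda},\tag{3}$$

$$B(\alpha)=\kappa\alpha\beta\,\zeta^2+\mu s^2,\qquad \mathcal R=\inf_{\alpha\ge1}B(\alpha).\tag{4}$$

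The choice $\alpha=1$ gives equal weights and $B(1)=\kappa\zeta^2+s^2$.

### B. Proposed Algorithm: Weighted-DMT

The method is Biased-DMT [1], with agent $i$'s gradient multiplied by $n\pi_i$ and with buffers that start at zero.

**Algorithm 1 (Weighted-DMT).** The inputs are a probability vector $\pi$, a step size $\eta>0$ and a momentum coefficient $\lambda\in(0,1]$. Set $\mathbf x_i^0=\mathbf m_i^{-1}=\mathbf v_i^{-1}=\mathbf 0$. For $t=0,\dots,T-1$, agent $i$ computes

$$\begin{aligned}
\mathbf m_i^t&=(1-\lambda)\mathbf m_i^{t-1}+\lambda n\pi_i\,\tilde g_i(\mathbf x_i^t),\\
\mathbf v_i^t&=\textstyle\sum_jw_{ij}\mathbf v_j^{t-1}+\mathbf m_i^t-\mathbf m_i^{t-1},\\
\mathbf x_i^{t+1}&=\textstyle\sum_jw_{ij}\mathbf x_j^t-\eta\mathbf v_i^t .
\end{aligned}$$

### C. Assumptions

**Assumption 1 (Smooth Nonnegative Losses).** Each $\nabla f_i$ is $L$-Lipschitz, $f_i\ge0$, and $f_i(\mathbf 0)\le\Delta$.

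A loss that is bounded below becomes nonnegative after adding a constant. Xu et al. require a lower bound only on $F$.

**Assumption 2 (Heterogeneity).** For every $\mathbf x$,

$$\operatorname{Var}(\nabla f_i(\mathbf x))\le\zeta^2.\tag{5}$$

**Assumption 3 (Biased Oracle).** Given the past, a call to agent $i$ at $\mathbf x$ returns a vector $\tilde g_i(\mathbf x)$ with variance at most $\sigma^2$ and mean $g_i(\mathbf x)$, where

$$\|g_i(\mathbf x)-\nabla f_i(\mathbf x)\|^2\le M_f\|\nabla f_i(\mathbf x)\|^2+\sigma_f^2.\tag{6}$$

**Assumption 4 (Network).** The matrix $\mathbf W=[w_{ij}]$ is doubly stochastic, and $\|\mathbf W-\frac1n\mathbf 1\mathbf 1^\top\|_2\le1-\rho$ for some $\rho\in(0,1]$.

For lower bounds, an *algorithm* is any randomized procedure that knows the dimension and all constants, makes at most $nT$ adaptive oracle calls to any agents at any points, and outputs $\hat{\mathbf x}$. The minimax error is

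$$\mathcal E_T(\Delta)=\inf_{\text{algorithms}}\ \sup\ \mathbb E\|\nabla F(\hat{\mathbf x})\|^2,\tag{7}$$

where the supremum is over all dimensions and all instances satisfying Assumptions 1–3. The *optimal floor* is $\sup_\Delta\lim_{T\to\infty}\mathcal E_T(\Delta)$.

**Remark 1.** Like the floors in [1] and [2], this quantity is uniform in the initial loss. For small $\Delta$ the error can be lower, since $\|\nabla F(\mathbf 0)\|^2\le2L\Delta$.

## IV. Convergence Analysis and Lower Bounds

We first show that descent on $F_\pi$ controls $\nabla F$. We then identify configurations of gradients for which this control is sharp, and realize them by nonnegative functions.

### A. Auxiliary Lemmas

**Lemma 1 (Weighted Gradient Inequality).** Fix $\alpha\ge1$ and the weights (3). If $\operatorname{Var}(\mathbf u_i)\le\zeta^2$ and $\|\mathbf b_i\|^2\le M_f\|\mathbf u_i\|^2+\sigma_f^2$ for all $i$, then

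$$\|\bar{\mathbf u}\|^2\le B(\alpha)+\Lambda\big(\|\mathbf u_\pi\|^2-\|\mathbf b_\pi\|^2\big).\tag{8}$$

Equality holds if these hypotheses are equalities, $\mathbf u_2=\dots=\mathbf u_n$, and there is a vector $\mathbf v$ with $\mathbf b_1=(\kappa+1/\alpha)\mathbf v$ and $\mathbf b_j=(\kappa+1/\beta)\mathbf v$ for $j\ge2$.

*Proof:* See Appendix A.

The last term of (8) is the quantity that biased descent makes small.

**Lemma 2 (Descent).** Let Assumptions 1–4 hold. Run Algorithm 1 with any $\pi$, a fixed $\lambda$, and $\eta=1/(L\sqrt T)$. There are constants $C,T_0$, depending only on $n,L,\Delta,\zeta,M_f,\sigma_f,\sigma,\rho,\lambda$, with the following property. For $T\ge T_0$, there are random points $\mathbf z^t$ and vectors $\mathbf b_i^t$ such that $\|\mathbf b_i^t\|^2\le M_f\|\nabla f_i(\mathbf z^t)\|^2+\sigma_f^2$ and

$$\begin{aligned}
\frac1T\sum_{t<T}\mathbb E\big[\|\nabla F_\pi(\mathbf z^t)\|^2-\|\mathbf b^t_\pi\|^2\big]&\le\frac C{\sqrt T},\\
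\frac1T\sum_{t<T}\mathbb E\big[\|\nabla F(\bar{\mathbf x}^t)\|^2-\|\nabla F(\mathbf z^t)\|^2\big]&\le\frac C{\sqrt T}.
\end{aligned}\tag{9}$$

*Proof:* See Appendix B.

We turn to the lower bound. By (6), an oracle that reveals a gradient component of length $p$ may suppress an orthogonal component of length

$$\varphi(p)=\sqrt{\kappa p^2+s^2}.$$

Suppose that one agent has gradient $(-p,\varphi(p))$ and all others have gradient $(q,\varphi(q))$. The variance and the squared norm of the mean are then

$$\begin{aligned}
V(p,q)&=\frac N{n^2}\big[(q+p)^2+(\varphi(q)-\varphi(p))^2\big],\\
S(p,q)&=\frac1{n^2}\big[(Nq-p)^2+(N\varphi(q)+\varphi(p))^2\big].
\end{aligned}\tag{10}$$

A *profile* is a $C^\infty$ curve $(p,q):[0,1]\to[0,\infty)\times(0,\infty)$ that is constant near both ends, with $p(0)=0$ and $p(1)=q(1)=:A$. It describes how the slopes change as one moves away from the minimizer of one agent.

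**Lemma 3 (Hard Profiles).** If $0\le p\le q$ and $V(p,q)=\zeta^2$, then $S(p,q)\ge\mathcal R$. Moreover, for every $R<\mathcal R$ there is a profile with

$$V<\zeta^2\ \text{ and }\ S>R\ \text{ along the profile},\qquad A<\zeta,\qquad\varphi(A)^2>R.\tag{11}$$

*Proof:* See Appendix C.

A *landscape* is a family of $C^\infty$ functions $h_1,\dots,h_n:\mathbb R^2\to[0,\infty)$ whose slopes $a_i=\|\nabla h_i\|$ are also $C^\infty$, with $\nabla h_i,\nabla^2h_i,\nabla a_i,\nabla^2a_i$ bounded. Let $\mathbf e=(1,0)$.

**Lemma 4 (Realization of Profiles).** For every profile and every $\delta>0$, there is a landscape with $\|\nabla a_i\|,\|\nabla^2a_i\|\le\delta$ in which each point $\mathbf x$ has one of two types.

- *Outer:* $|a_j(\mathbf x)-A|\le\delta$ for all $j$.
- *Inner:* for some $i$ and some $\tau\in[0,1]$, we have $a_i(\mathbf x)=p(\tau)$ and $\|\nabla h_j(\mathbf x)-q(\tau)\mathbf e\|\le\delta$ for $j\ne i$. If $\tau<1$ and $q$ is constant near $\tau$, then $\nabla h_j=q(\tau)\mathbf e$ near $\mathbf x$ for $j\neq i$.

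*Proof:* See Appendix D.

The last lemma adds the suppressed components. For a landscape and $\nu\in[0,1]$, put $c_i=\sqrt{\kappa(a_i^2+\nu^2)+s^2}$. Consider the following conditions, required at every point of $\mathbb R^2$:

$$\operatorname{Var}(\nabla h_i+\phi\nabla c_i)+(1-\phi^2)\operatorname{Var}(c_i)\le\zeta^2\quad\text{for all }\phi\in[-1,1],\tag{12}$$

$$\|\nabla\bar h\|^2+\bar c^{\,2}\ge R.\tag{13}$$

**Lemma 5 (Hidden Direction).** For each landscape there is a $\Delta_0$, independent of $T$, such that the following hold.

(a) If (12) and (13) hold with $\nu=0$, then $\mathcal E_T(\Delta_0)\ge R$ for all $T$, even with deterministic oracles.

(b) If $\sigma>0$, there is a constant $c_0>0$ such that, for all large $T$, conditions (12) and (13) with $\nu=c_0T^{-1/4}$ imply $\mathcal E_T(\Delta_0)\ge(1-1/T)R$.

*Proof:* See Appendix E.

### B. Main Results

**Theorem 1 (Exact Error Floor).**

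(a) Let Assumptions 1–4 hold, and take $\eta,C,T_0$ as in Lemma 2. For every $\alpha\ge1$ and $T\ge T_0$, Algorithm 1 with the weights (3) satisfies

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\bar{\mathbf x}^t)\|^2\le B(\alpha)+\frac{(2+\kappa)C\alpha}{\sqrt T}.\tag{14}$$

(b) For every $R<\mathcal R$ there is a $\Delta_0$ such that $\mathcal E_T(\Delta_0)\ge R$ for all $T$, even with deterministic oracles.

Consequently, the optimal floor equals $\mathcal R$.

*Proof:* See Appendix F.

**Corollary 1 (Closed Forms).** We have

$$\min\{\kappa,N\}\zeta^2+s^2\ \le\ \mathcal R\ \le\ \min\big\{\kappa\zeta^2+s^2,\ (\sqrt N\zeta+s)^2\big\}.\tag{15}$$

The floor has a closed form in the following cases.

1. If $M_f\le1-1/n$, then $\mathcal R=(M_f\zeta^2+\sigma_f^2)/(1-M_f)$.
2. If $\sigma_f=0$, then $\mathcal R=\min\{M_f/(1-M_f),\,n-1\}\,\zeta^2$.
3. If $n=2$, then $\mathcal R=\big(\zeta+s\sqrt{1-1/\kappa}\big)^2$ when $s^2<\kappa(\kappa-1)\zeta^2$, and $\mathcal R=\kappa\zeta^2+s^2$ otherwise.

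*Proof:* See Appendix G.

The gain over $B(1)$ requires a change of algorithm.

**Proposition 1 (Equal Weights Stall).** Under Assumption 4, for large enough $\Delta$, there is a deterministic instance in $\mathbb R^3$ satisfying Assumptions 1–3 on which Biased-DMT, with any $\lambda\in(0,1]$ and $\eta\le1/L$, has $\|\nabla F(\bar{\mathbf x}^t)\|^2=B(1)$ for all $t$.

*Proof:* See Appendix H.

**Remark 2.** For $\sigma_f=0$ and $\kappa>N$, equal weights lose the factor $\kappa/N$, which is unbounded as $M_f\to1$. Only one agent is favored because, in Lemma 1, the cost of heterogeneity depends on the product of the two largest weights.

**Remark 3.** The gain depends on each loss being bounded below. Suppose only $F$ has to be, and take linear functions $h_i$ whose gradients have length $\zeta$ and sum to zero. Then (12) and (13) hold with $\nu=0$ and $R=B(1)$. The proof of Lemma 5 gives $F\ge0$ and shows that no algorithm beats $B(1)$.

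The infimum in (4) is attained if $\sigma_f>0$, because then $B(\alpha)\to\infty$, and it is attained at $\alpha=1$ if $M_f\le1-1/n$. In both cases (14) gives an excess of $\mathcal O(T^{-1/2})$. In the remaining case this rate is impossible.

**Theorem 2 (Rate at the Optimal Floor).** Let $\sigma_f=0$, $1-1/n<M_f<1$ and $\sigma>0$. For every sufficiently large fixed $\Delta$,

$$\mathcal E_T(\Delta)=(n-1)\zeta^2+\Theta(T^{-1/4})\qquad(T\to\infty),$$

where the implied constants depend on the other parameters. On any network satisfying Assumption 4, Algorithm 1 with $\alpha=T^{1/4}$ attains this rate.

*Proof:* See Appendix I.

Under another common heterogeneity assumption, the threshold no longer grows with $n$.

**Corollary 2 (Uniform Heterogeneity).** Replace (5) by $\max_i\|\nabla f_i-\nabla F\|\le\zeta$. If $n$ is even and $\sigma_f=0$, the optimal floor is $\min\{M_f/(1-M_f),1\}\zeta^2$. Biased-DMT is then suboptimal for every $M_f>1/2$.

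*Proof:* See Appendix J.

## V. Numerical Illustration

Table II evaluates Corollary 1 and the weights (3). The entries come from the formulas, not from simulations.

**Table II. Floors for $n=2$, $\zeta=1$ and $\sigma_f=0.1$.**

| $M_f$ | Equal weights, $B(1)$ | Optimal floor $\mathcal R$ | Optimal weight $\pi_1$ |
|---|---|---|---|
| 0.50 | 1.02 | 1.02 | 0.500 |
| 0.75 | 3.04 | 1.35 | 0.963 |
| 0.90 | 9.10 | 1.69 | 0.984 |
| 0.99 | 100.00 | 3.98 | 0.996 |

Values of $M_f$ near one are natural in this model. Top-$k$ sparsification satisfies (6) with $M_f=1-k/d$ [2], which exceeds $1-1/n$ when $k<d/n$. Our lower bounds concern the whole class (6), and a specific compressor may allow smaller errors.

## VI. Conclusion

For smooth nonnegative losses with bounded heterogeneity, the optimal floor under biased gradients is given by (4). Equal weights attain it for $M_f\le1-1/n$. Beyond that point, favoring one agent can reduce the floor by an unbounded factor. With noise and purely relative bias, this reduction slows the best possible rate to $T^{-1/4}$. We have not optimized the initial loss in the hard instances or the dependence of the rate constants on $n$ and $\rho$. The floor at a prescribed moderate value of $\Delta$ remains open.

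## Appendix

We repeatedly use the *dilation* $f\mapsto\varsigma f(\cdot/\varsigma)$. It preserves the values taken by the gradient and divides the Hessian by $\varsigma$.

### A. Proof of Lemma 1

Let $\gamma_1=\alpha$ and $\gamma_j=\beta$ for $j\ge2$. Equation (2) says that $\sum_i(\gamma_i-1)(\kappa+1/\gamma_i)=0$, that is,

$$\frac1n\sum_i\frac1{\gamma_i}=\Lambda-\kappa.\tag{16}$$

Also, $\alpha+\beta-\mu=\alpha\beta\cdot\frac1n\sum_i1/\gamma_i$. Expanding the products below and using these two identities gives

$$\frac1n\sum_i\frac{(1+\kappa\gamma_i)^2}{\gamma_i}=(1+\kappa)\Lambda,\qquad(1+\kappa\alpha)(1+\kappa\beta)=(1+\kappa\alpha\beta)\Lambda.\tag{17}$$

**Bounding the Bias.** We have $\Lambda\mathbf b_\pi=\frac1n\sum_i(1+\kappa\gamma_i)\mathbf b_i$. By Cauchy–Schwarz and (17),

$$\Lambda\|\mathbf b_\pi\|^2\le\frac{1+\kappa}n\sum_i\gamma_i\|\mathbf b_i\|^2\le\frac\kappa n\sum_i\gamma_i\|\mathbf u_i\|^2+\mu s^2.\tag{18}$$

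**Bounding the Heterogeneity.** For $i<j$ we have $\pi_i\pi_j\le\pi_1\pi_2$, and (17) gives $n^2\Lambda\pi_1\pi_2=1+\kappa\alpha\beta$. Hence

$$\begin{aligned}
\|\bar{\mathbf u}\|^2+\operatorname{Var}(\mathbf u_i)+\frac\kappa n\sum_i\gamma_i\|\mathbf u_i\|^2
&=\Lambda\sum_i\pi_i\|\mathbf u_i\|^2\\
&=\Lambda\|\mathbf u_\pi\|^2+\Lambda\sum_{i<j}\pi_i\pi_j\|\mathbf u_i-\mathbf u_j\|^2\\
&\le\Lambda\|\mathbf u_\pi\|^2+(1+\kappa\alpha\beta)\operatorname{Var}(\mathbf u_i).
\end{aligned}\tag{19}$$

Adding (18) and (19) and using $\operatorname{Var}(\mathbf u_i)\le\zeta^2$ proves (8). The Cauchy–Schwarz step is an equality when $\mathbf b_i=(\kappa+1/\gamma_i)\mathbf v$, and (19) is an equality when $\mathbf u_2=\dots=\mathbf u_n$. ∎

### B. Proof of Lemma 2

The constant $C$ may change from line to line. It never depends on $\pi$, $d$ or $T$. For a random sequence, put $[Z]=(\frac1T\sum_{t<T}\mathbb E\|Z^t\|_F^2)^{1/2}$. Let $\mathbf X^t,\mathbf M^t,\mathbf V^t$ collect the local variables as columns, and let $\mathbf G^t$ have columns $n\pi_i\tilde g_i(\mathbf x_i^t)$. A bar on a matrix replaces every column by the column mean.

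**Consensus Error.** The triangle inequality, applied to the three recursions, gives

$$[\mathbf M]\le[\mathbf G],\qquad[\mathbf V-\bar{\mathbf V}]\le\frac2\rho[\mathbf M],\qquad[\mathbf X-\bar{\mathbf X}]\le\frac\eta\rho[\mathbf V-\bar{\mathbf V}].$$

Set $\mathbf z^t=\bar{\mathbf x}^t-\eta\frac{1-\lambda}\lambda\bar{\mathbf m}^{t-1}$. Since $\bar{\mathbf v}^t=\bar{\mathbf m}^t$,

$$\mathbf z^0=\mathbf 0,\qquad\mathbf z^{t+1}=\mathbf z^t-\eta\sum_i\pi_i\tilde g_i(\mathbf x_i^t).$$

Let $D^t=\max_i\|\mathbf x_i^t-\mathbf z^t\|$, $\mathbf u_i^t=\nabla f_i(\mathbf z^t)$ and $U=[\nabla F(\mathbf z)]$. The bounds above give $[D]\le C\eta[\mathbf G]$. Assumptions 1–3 give $\|\mathbf u_i^t-\bar{\mathbf u}^t\|\le\sqrt n\zeta$ and $[\mathbf G]\le C(1+U+[D])$. For large $T$, therefore,

$$[\mathbf G]\le C(1+U),\qquad[D]\le C\eta(1+U).\tag{20}$$

**Descent.** Let $\mathbf b_i^t$ be the projection of $g_i(\mathbf x_i^t)-\nabla f_i(\mathbf x_i^t)$ onto the centered ball of radius $(M_f\|\mathbf u_i^t\|^2+\sigma_f^2)^{1/2}$. This radius is a $1$-Lipschitz function of $\mathbf u_i^t$, so

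$$\|g_i(\mathbf x_i^t)-\mathbf u_i^t-\mathbf b_i^t\|\le2LD^t .$$

Smoothness of $F_\pi$ and the inequality $2\langle\mathbf u,\mathbf u+\mathbf b\rangle\ge\|\mathbf u\|^2-\|\mathbf b\|^2$ yield

$$\mathbb EF_\pi(\mathbf z^{t+1})\le\mathbb E\Big[F_\pi(\mathbf z^t)-\frac\eta2\big(\|\mathbf u_\pi^t\|^2-\|\mathbf b_\pi^t\|^2\big)+2\eta LD^t\|\mathbf u_\pi^t\|+\frac{L\eta^2}2\|\mathbf G^t\|_F^2\Big].$$

We have $F_\pi\ge0$ and $F_\pi(\mathbf 0)\le\Delta$. Summing over $t$ and using (20) gives

$$[\mathbf u_\pi]^2-[\mathbf b_\pi]^2\le\frac{2\Delta}{\eta T}+C\eta(1+U^2).\tag{21}$$

**Bounding $U$.** By Jensen's inequality and (5),

$$\|\mathbf b_\pi^t\|^2\le M_f\sum_i\pi_i\|\mathbf u_i^t\|^2+\sigma_f^2\le M_f\|\mathbf u_\pi^t\|^2+C,\qquad \|\mathbf u_\pi^t\|^2\ge\tfrac12\|\bar{\mathbf u}^t\|^2-C.$$

The left side of (21) is thus at least $\frac{1-M_f}2U^2-C$. Hence $U\le C$ for large $T$, and (21) gives the first bound in (9). The second follows from $[\nabla F(\bar{\mathbf x})]\le U+L[D]\le U+C\eta$. ∎

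### C. Proof of Lemma 3

Fix $t\in[0,1]$. Since $\varphi$ is convex and nondecreasing on $[0,\infty)$, the difference $\varphi(q)-\varphi(tq)$ is nondecreasing in $q$. Thus $V(tq,q)$ increases strictly from $0$ to $\infty$. The equation $V(tq,q)=\zeta^2$ has a unique solution $q_t>0$, which is continuous in $t$.

**The Inequality.** If $\kappa=s=0$, then $\mathcal R=0$ and there is nothing to prove. Otherwise take $t>0$ and $(p,q)=(tq_t,q_t)$, so that $\varphi(p)/\varphi(q)\in(0,1]$.

The ratio $(\kappa+1/\alpha)/(\kappa+1/\beta)$ is continuous in $\alpha$ and equals $1$ at $\alpha=1$. By (2), it equals $N(1-\beta)/(\alpha-1)$ for $\alpha>1$, so it tends to zero. Choose $\alpha$ for which it equals $\varphi(p)/\varphi(q)$, and set

$$\mathbf u_1=(-p,\varphi(p)),\quad\mathbf b_1=(0,-\varphi(p)),\qquad\mathbf u_j=(q,\varphi(q)),\quad\mathbf b_j=(0,-\varphi(q))\quad(j\ge2).$$

All equality conditions of Lemma 1 hold. Moreover, $\|\mathbf u_\pi\|^2-\|\mathbf b_\pi\|^2$ is the square of the first coordinate of $\mathbf u_\pi$. Therefore $S(p,q)\ge B(\alpha)\ge\mathcal R$. The case $t=0$ follows by continuity.

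**The Profile.** Follow $(tq_t,q_t)$ from $t=0$ to $t=1$, where $q_1=n\zeta/(2\sqrt N)\ge\zeta$. Then follow the diagonal to $(\zeta,\zeta)$. On this segment $V\le\zeta^2$ and $S\ge\varphi(\zeta)^2=B(1)\ge\mathcal R$.

Multiply the whole curve by a number slightly below one. Since $V$ increases strictly along rays, all inequalities in (11) now hold. They are strict, so they survive making the curve constant near its ends and mollifying it. ∎

### D. Proof of Lemma 4

We may assume $\delta<\min q$. Extend $p$ and $q$ to $\mathbb R$ by constants. We will choose a small $\omega>0$ and then a large $Q$.

**Cones.** Put $\mathbf o_j=jQ\mathbf e$, $r_j=\|\mathbf x-\mathbf o_j\|$, $\tau_j=\omega\log r_j$, and

$$h_j^0(\mathbf x)=\int_0^{r_j}p(\omega\log r)\,dr .$$

This function is nonnegative and $C^\infty$, and its slope is $p(\tau_j)$. It vanishes for $r_j\le1$ and equals $Ar_j$ plus a constant for $\tau_j\ge1$. For large $Q$, the discs $\mathcal D_i=\{r_i\le \exp(3/\omega)\}$ are disjoint, and $\nabla h_j^0(\mathbf o_i)=\pm A\mathbf e$ for $j\ne i$.

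**Aligning the Other Agents.** For $j\ne i$, choose a $C^\infty$ curve of unit vectors $\mathbf n_{ij}(\tau)$ equal to $\mathbf e$ for $\tau\le1$ and to $\nabla h_j^0(\mathbf o_i)/A$ for $\tau\ge2$. Choose a $C^\infty$ function $\chi$ equal to $0$ for $\tau\le1$ and to $1$ for $\tau\ge2$. These choices do not depend on $\omega$ or $Q$. Let

$$E_{ij}(\mathbf x)=h_j^0(\mathbf x)-h_j^0(\mathbf o_i)-\langle\nabla h_j^0(\mathbf o_i),\mathbf x-\mathbf o_i\rangle .$$

On each $\mathcal D_i$ with $i\ne j$, define

$$h_j(\mathbf x)=h_j^0(\mathbf o_i)+q(\tau_i)\langle\mathbf n_{ij}(\tau_i),\mathbf x-\mathbf o_i\rangle+\chi(\tau_i)E_{ij}(\mathbf x).\tag{22}$$

Elsewhere let $h_j=h_j^0$. Expression (22) is affine for $r_i\le1$ and equals $h_j^0$ for $\tau_i\ge2$. Hence $h_j$ is $C^\infty$.

**Estimates.** Since $\|\nabla\tau_i\|=\omega/r_i$, on $\mathcal D_i$ we have

$$\|\nabla h_j-q(\tau_i)\mathbf n_{ij}(\tau_i)\|\le\omega\sup\|(q\mathbf n_{ij})'\|+\|\nabla(\chi(\tau_i)E_{ij})\|.$$

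Choose $\omega$ so that the first term is at most $\delta/2$. The discs now have a fixed radius. As $Q\to\infty$, the Hessian of $h_j^0$ on $\mathcal D_i$ is $\mathcal O(1/Q)$, so $E_{ij}\to0$ in $C^1(\mathcal D_i)$. At the same time $h_j^0(\mathbf o_i)\to\infty$. For large $Q$, the second term is therefore at most $\delta/2$, and $h_j\ge0$.

A point with $\tau_i\le1$ for some $i$ is inner, with $\tau=\max\{\tau_i,0\}$. The assertion about constant $q$ follows directly from (22). Every other point is outer.

The slope $a_j$ is positive on $\mathcal D_i$ for $i\ne j$ and equals $p(\tau_j)$ elsewhere, so it is $C^\infty$. Outside a compact set, $h_j$ is a cone of slope $A$, so the required derivatives are bounded. A final dilation makes $\|\nabla a_j\|$ and $\|\nabla^2a_j\|$ at most $\delta$. ∎

### E. Proof of Lemma 5

Part (b) uses the following result of Arjevani et al. [11, Sec. 4], which collects the properties of their randomly rotated hard function.

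> There is an absolute constant $C_0$ with the following property. For every integer $K\ge1$ and all $\epsilon_1,\epsilon_2\in(0,1)$, there is a random function $\hat H$ on a Euclidean space, with $C_0$-Lipschitz gradient and $\hat H(\mathbf 0)-\inf\hat H\le C_0K$, together with an unbiased gradient oracle of variance at most $C_0/\epsilon_1$. For any randomized algorithm, with probability at least $1-\epsilon_2$, each of its first $(K-\log(2/\epsilon_2))/(2\epsilon_1)$ queries satisfies $\|\nabla\hat H\|\ge1/2$.

In case (b), take $K=\lceil\sqrt T\rceil$, $\epsilon_1=1/(8n\sqrt T)$, $\epsilon_2=1/T$ and $\nu^2=\sigma^2/(32C_0n\sqrt T)$. This defines $c_0$. Put

$$H(\mathbf z)=4\nu^2\big(\hat H(\mathbf z/(2\nu))-\inf\hat H\big).$$

Then $H\ge0$, $H(\mathbf 0)\le\sigma^2$, $\nabla H$ is $C_0$-Lipschitz, and the rescaled oracle has variance at most $\sigma^2$. For large $T$, with probability at least $1-\epsilon_2$, the first $nT+1$ queries all satisfy $\|\nabla H\|\ge\nu$. In case (a), take $H=0$ and $\nu=\epsilon_2=0$.

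**The Losses.** Let $\boldsymbol\theta$ be a uniform unit vector in $\mathbb R^m$, independent of $H$, and let $\vartheta\in(0,1)$. Let $\ell$ bound all $c_i$ and $\|\nabla a_i\|$, uniformly in $\nu\le1$. Define

$$\Phi(\mathbf y)=(1-\vartheta)\langle\boldsymbol\theta,\mathbf y\rangle e^{-\|\mathbf y\|^2/2},$$

$$f_i(\mathbf x,\mathbf y,\mathbf z)=h_i(\mathbf x)+c_i(\mathbf x)\Phi(\mathbf y)+\frac\ell2\|\mathbf y\|^2+H(\mathbf z)+\ell .$$

Write $r=\|\mathbf y\|$ and $v=\langle\boldsymbol\theta,\mathbf y\rangle$. Then $\nabla\Phi=(1-\vartheta)e^{-r^2/2}(\boldsymbol\theta-v\mathbf y)$. Since $v^2\le r^2$ and $e^t\ge\max\{1,1-t+t^2\}$ for $t\ge0$,

$$\Phi^2+\|\nabla\Phi\|^2=(1-\vartheta)^2e^{-r^2}\big(1+v^2(r^2-1)\big)\le(1-\vartheta)^2.\tag{23}$$

In particular $f_i\ge0$. The heterogeneity equals $\operatorname{Var}(\nabla h_i+\Phi\nabla c_i)+\|\nabla\Phi\|^2\operatorname{Var}(c_i)$, which is at most $\zeta^2$ by (12) and (23).

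**Smoothness.** Let $J$ bound $\|\nabla^2a_i\|$. Since $a_i\ge0$, the standard inequality for nonnegative smooth functions gives

$$\|\nabla a_i\|^2\le2Ja_i.\tag{24}$$

The function $\psi(a)=\sqrt{\kappa(a^2+\nu^2)+s^2}$ on $[0,\infty)$ satisfies $0\le\psi'\le\sqrt\kappa$ and $0\le a\psi''(a)\le\sqrt\kappa$. It is linear when $\kappa\nu^2+s^2=0$. Hence

$$\|\nabla c_i\|\le\sqrt\kappa\,\|\nabla a_i\|,\qquad\|\nabla^2c_i\|\le3\sqrt\kappa J.\tag{25}$$

The Hessian of $\Phi$ is bounded by an absolute constant. Thus $f_i(\mathbf 0)$ and the Lipschitz constant of $\nabla f_i$ are bounded independently of $m,\vartheta,\nu,T$. One fixed dilation, applied to the losses and to the oracles below, gives Assumption 1 with the prescribed $L$ and a fixed $\Delta_0$.

**The Oracles.** Write $\nabla f_i=\mathbf g_i+\mathbf k_i$, where

$$\mathbf g_i=(\nabla h_i,\ \ell\mathbf y,\ \nabla H),\qquad\mathbf k_i=(\Phi\nabla c_i,\ c_i\nabla\Phi,\ \mathbf 0).$$

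Let $\xi=\vartheta/(8(1+\kappa))$. Call a point *blind* if $|v|\le\xi r$ and $\|\nabla H(\mathbf z)\|\ge\nu$. At blind points the oracle returns $\mathbf g_i$, with $\nabla H$ replaced by its stochastic estimate. At all other points it returns $\nabla f_i$.

At a blind point, (6) is equivalent to

$$\|\mathbf k_i\|^2-2\kappa\langle\mathbf g_i,\mathbf k_i\rangle\le\kappa\|\mathbf g_i\|^2+s^2.$$

The right side is at least $c_i^2+\kappa\ell^2r^2$. For the left side, note that $|\Phi|\le\xi r$ and

$$|\langle\mathbf y,\nabla\Phi\rangle|\le\xi r\,|1-r^2|e^{-r^2/2}\le\xi r .$$

With (25) and $\sqrt\kappa a_i\le c_i$, this gives $|\langle\mathbf g_i,\mathbf k_i\rangle|\le2\xi\ell rc_i$. The left side is therefore at most

$$(1-\vartheta)c_i^2+\kappa\xi^2\ell^2r^2+4\kappa\xi\ell rc_i\le(1-\vartheta+8\kappa\xi^2)c_i^2+\big(\xi^2+\tfrac12\big)\kappa\ell^2r^2 .$$

Since $8\kappa\xi^2\le\vartheta$ and $\xi^2\le1/2$, Assumption 3 holds.

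**The Gradient at Blind Points.** Uniformly in $r$, blind points satisfy $|\Phi|=\mathcal O(\vartheta)$, $|\langle\mathbf y,\nabla\Phi\rangle|=\mathcal O(\vartheta)$ and $\|\nabla\Phi\|^2\ge e^{-r^2}-\mathcal O(\vartheta)$. Using $\ell\ge\bar c$, $e^{-r^2}+r^2\ge1$ and (13), we obtain

$$\|\nabla F\|^2\ge\|\nabla\bar h\|^2+\bar c^{\,2}e^{-r^2}+\ell^2r^2-\mathcal O(\vartheta)\ge R-\mathcal O(\vartheta).\tag{26}$$

**Indistinguishability.** Run any algorithm with the oracle that returns the blind answer everywhere, and count its output as one more query. This run is independent of $\boldsymbol\theta$, and it is a randomized algorithm for $H$. For fixed $\mathbf y$, Markov's inequality gives $\mathbb P(|v|>\xi r)\le1/(m\xi^2)$. Hence all queries are blind with probability at least

$$1-\epsilon_2-\frac{nT+1}{m\xi^2}.$$

On this event the run coincides with the run against the true oracles that uses the same randomness, so its output satisfies (26). Average over $(\boldsymbol\theta,H)$, let $m\to\infty$, and then let $\vartheta\to0$. This gives $\mathcal E_T(\Delta_0)\ge(1-\epsilon_2)R$. ∎

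### F. Proof of Theorem 1

(a) Apply Lemma 1 to $\nabla f_i(\mathbf z^t)$ and $\mathbf b_i^t$, average, and use (9). The excess over $B(\alpha)$ is at most $(\Lambda+1)C/\sqrt T$, and $\Lambda+1\le(2+\kappa)\alpha$.

(b) Take a profile satisfying (11), its landscape from Lemma 4, and $\nu=0$. Then $c_i=\varphi(a_i)$, the function $\varphi$ is Lipschitz, and $\|\nabla c_i\|\le\sqrt\kappa\delta$.

At an outer point, the left side of (12) is at most $A^2+\mathcal O(\delta)$, and that of (13) is at least $\varphi(A)^2-\mathcal O(\delta)$.

At an inner point, $\|\nabla h_i-q\mathbf e\|\le q+p$ and $\|\nabla h_i+Nq\mathbf e\|\ge|Nq-p|$, whatever the direction of $\nabla h_i$. So the left side of (12) is at most $V(p,q)+\mathcal O(\delta)$, and that of (13) is at least $S(p,q)-\mathcal O(\delta)$.

The inequalities (11) hold with a uniform margin by compactness. Thus (12) and (13) hold for small $\delta$, and Lemma 5(a) applies.

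Finally, returning $\bar{\mathbf x}^t$ for a uniformly random $t$ in part (a) gives $\lim_T\mathcal E_T(\Delta)\le\mathcal R$ for every $\Delta$. Part (b) gives the reverse inequality after taking the supremum over $\Delta$. ∎

### G. Proof of Corollary 1

By (16) and Jensen's inequality, $1+\kappa\mu-\kappa\ge1/\mu$. This is $(\mu-1)(\kappa+1/\mu)\ge0$, so $\mu\ge1$.

Let $k=\kappa\alpha\beta$. Multiplying (2) by $\beta$ gives

$$k=\kappa\beta-\beta(1-1/\alpha)+N(1-\beta)(1+\kappa\beta).\tag{27}$$

If $\alpha\beta\ge1$, then $k\ge\kappa$. Otherwise $1-1/\alpha<1-\beta$, and

$$k\ge\beta\kappa+(1-\beta)\big[N(1+\kappa\beta)-\beta\big].$$

The bracket is affine in $\beta$, with value $N$ at $0$ and value $N-1+N\kappa\ge\kappa$ at $1$. Thus $k\ge\min\{\kappa,N\}$, which proves the lower bound in (15).

For the upper bound, $\mathcal R\le B(1)$. Also, in the configuration of Appendix C with $p=0$, we have $\|\mathbf u_1\|=s$ and $\|\bar{\mathbf u}-\mathbf u_1\|=\sqrt N\zeta$. Hence $\mathcal R\le S(0,q_0)\le(\sqrt N\zeta+s)^2$. Items 1 and 2 follow from (15).

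Equation (27) also gives $k\le N+n\kappa\beta$. So $k$ is bounded, and since $\kappa\beta=k/\alpha$,

$$k\le N+\mathcal O(1/\alpha).\tag{28}$$

For item 3, we may assume $n=2$ and $\kappa>1$. Then (16) reads $\kappa\mu/k=1+\kappa\mu-\kappa$, so $k>1$ and $\mu=(1-1/\kappa)k/(k-1)$. By $\mu\ge1$, (28) and continuity, $k$ ranges over exactly $(1,\kappa]$. With $\tilde s=s\sqrt{1-1/\kappa}$,

$$B=\zeta^2+\tilde s^2+(k-1)\zeta^2+\frac{\tilde s^2}{k-1}.$$

The infimum is $(\zeta+\tilde s)^2$ if $\tilde s/\zeta<\kappa-1$, which is the stated condition. Otherwise it is attained at $k=\kappa$. ∎

### H. Proof of Proposition 1

Choose $\mathbf p_i\in\mathbb R^2$ of length $\zeta$ with zero sum, and put $\mathbf u_i=(\mathbf p_i,\varphi(\zeta))$ and $r_0=\sqrt n\zeta/(L\rho)$. Let $\psi$ be a bounded $C^2$ function with $\psi(t)=t$ for $|t|\le r_0$, $|\psi'|\le1$ and $|\psi''|\le L/\|\mathbf u_1\|$. Let $f_i(\mathbf x)=\sum_{l=1}^3u_{il}\psi(x_l)$, plus a constant that makes it nonnegative. Then $\|\nabla f_i-\nabla F\|\le\zeta$ everywhere.

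The oracle returns $(\mathbf p_i,0)$ on $[-r_0,r_0]^3$ and the exact gradient elsewhere. This satisfies (6).

While the iterates stay in the cube, the initialization of [1], namely $\mathbf m_i^0=\mathbf v_i^0=\tilde g_i(\mathbf 0)$, gives $\mathbf m_i^t=(\mathbf p_i,0)$. Hence $\bar{\mathbf v}^t=\bar{\mathbf x}^t=\mathbf 0$ and $\|\mathbf V^t\|_F\le\sqrt n\zeta$, so

$$\|\mathbf X^{t+1}\|_F\le(1-\rho)\|\mathbf X^t\|_F+\eta\sqrt n\zeta .$$

By induction $\|\mathbf X^t\|_F\le r_0$, and the iterates never leave the cube. Therefore $\|\nabla F(\bar{\mathbf x}^t)\|^2=\varphi(\zeta)^2=B(1)$. ∎

### I. Proof of Theorem 2

Here $s=0$ and $\kappa>N\ge1$. The upper bound follows from (14) and (28) with $\alpha=T^{1/4}$. For the lower bound, we need a single landscape that loses nothing against $N\zeta^2$.

**The Profile.** Define $q_0$ by $N(1+\kappa)q_0^2=n^2\zeta^2$, and let $p_0=\frac{\kappa-1}{\kappa+1}q_0$. For $0\le p\le p_0$, expanding (10) gives

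$$V(p,q_0)\le\zeta^2-\frac{N(\kappa-1)q_0}{n^2}\,p,\qquad S(p,q_0)\ge N\zeta^2+\frac{2N(\kappa-1)q_0}{n^2}\,p.\tag{29}$$

Let $\Omega=\{(p,q)\in(0,\infty)^2:V<\zeta^2,\ S>N\zeta^2\}$. This open set contains $(p_0,q_0)$ by (29). Choose $A<\zeta$ with $\kappa A^2>N\zeta^2$. Then $\Omega$ also contains $(A,A)$, because $V(A,A)\le A^2$ and $S(A,A)\ge\kappa A^2$.

For $0<t\le1$,

$$S(t,1)-NV(t,1)=\frac tn\big[2N(\kappa-1)-(N-1)(\kappa+1)t\big]>0,$$

since the bracket is at least $n\kappa-3N+1>(N-1)^2$. Both $S$ and $V$ are homogeneous of degree two. So $\Omega$ meets each ray $p=tq$ in a nonempty interval whose endpoints are continuous in $t$. Hence a path in $\Omega$ joins $(p_0,q_0)$ to $(A,A)$.

We can therefore choose a profile with $q=q_0$ and $p\le p_0$ on $[0,\frac12]$, and with values in $\Omega$ on $[\frac12,1]$. Take its landscape from Lemma 4. Call the inner points with $\tau<\frac12$ the *core*.

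**Outside the Core.** Passing from $\nu=0$ to $\nu>0$ changes each $c_i$ by at most $\sqrt\kappa\nu$. The estimates of Appendix F thus hold with error $\mathcal O(\delta+\nu)$. By compactness, there is an $R'>N\zeta^2$ such that (12) and (13) hold outside the core with $R=R'$, for all small $\delta$ and $\nu$.

**Heterogeneity in the Core.** Here $a_i=p\le p_0$, while $\nabla h_j=q_0\mathbf e$ and $\nabla c_j=\mathbf 0$ for $j\ne i$. Also $|c_j-c_i|\le\sqrt\kappa(q_0-p)$. Put $g=\|\nabla c_i\|$. By (24) and (25), $g^2\le2\kappa\delta p$. The left side of (12) is at most

$$\frac N{n^2}\Big[(q_0+p+|\phi|g)^2+(1-\phi^2)\kappa(q_0-p)^2\Big].$$

Since $(q_0+p)/(q_0-p)\le\kappa$, completing the square gives

$$2(q_0+p)|\phi|g-\kappa\phi^2(q_0-p)^2\le\kappa g^2 .$$

The left side of (12) is therefore at most $V(p,q_0)+\frac N{n^2}(1+\kappa)g^2$. By (29), this is at most $\zeta^2$ once $2\kappa(1+\kappa)\delta\le(\kappa-1)q_0$. Fix such a small $\delta$. The landscape is now independent of $\nu$.

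**The Gradient in the Core.** Let $\tilde p=\sqrt{p^2+\nu^2}\ge\max\{p,\nu\}$. Then

$$\begin{aligned}
\|\nabla\bar h\|^2+\bar c^{\,2}&\ge\frac{(Nq_0-p)^2+\kappa(Nq_0+\tilde p)^2}{n^2}\\
&\ge N\zeta^2+\frac{2Nq_0(\kappa\tilde p-p)}{n^2}\ \ge\ N\zeta^2+\frac{2Nq_0(\kappa-1)}{n^2}\,\nu .
\end{aligned}$$

For all small $\nu$, conditions (12) and (13) thus hold everywhere with $R=N\zeta^2+c'\nu$, where $c'>0$ is fixed. Lemma 5(b) gives, for $\Delta\ge\Delta_0$ and large $T$,

$$\mathcal E_T(\Delta)\ge(1-1/T)\big(N\zeta^2+c'c_0T^{-1/4}\big)\ge N\zeta^2+\tfrac12c'c_0T^{-1/4}.\qquad∎$$

### J. Proof of Corollary 2

The uniform bound implies (5), so equal weights attain $\kappa\zeta^2$. With $\pi=(1,0,\dots,0)$, the first bound in (9) gives

$$\frac{1-M_f}T\sum_{t<T}\mathbb E\|\nabla f_1(\mathbf z^t)\|^2\le\frac C{\sqrt T}.$$

Since $\|\nabla F\|\le\|\nabla f_1\|+\zeta$, this choice attains $\zeta^2$.

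For the lower bound, take a two-agent instance from Theorem 1(b) and give each of its losses to $n/2$ agents. For two agents, (5) is the same as the uniform bound. Copying agents changes only the number of oracle calls, and Theorem 1(b) holds for every number of calls. Corollary 1 then gives the lower bound $\min\{\kappa,1\}\zeta^2$.

The instance of Appendix H satisfies the uniform bound, so Biased-DMT can still stall at $\kappa\zeta^2$. ∎

## References

[1] Q. Xu, Y. Liao, W. Fan, X. You, and S. Dian, "Improved convergence for decentralized stochastic optimization with biased gradients," arXiv:2604.08236, 2026.

[2] A. Ajalloeian and S. U. Stich, "On the convergence of SGD with biased gradients," arXiv:2008.00051, 2020.

[3] Y. Jiang et al., "On the convergence of decentralized stochastic gradient descent with biased gradients," *IEEE Trans. Signal Process.*, 2025.

[4] X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang, and J. Liu, "Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent," *NeurIPS*, 2017.

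[5] P. Di Lorenzo and G. Scutari, "NEXT: In-network nonconvex optimization," *IEEE Trans. Signal Inf. Process. Netw.*, 2016.

[6] Y. Takezawa, H. Bao, K. Niwa, R. Sato, and M. Yamada, "Momentum tracking: Momentum acceleration for decentralized deep learning on heterogeneous data," *Trans. Mach. Learn. Res.*, 2023.

[7] Y. Demidovich, G. Malinovsky, I. Sokolov, and P. Richtárik, "A guide through the zoo of biased SGD," *NeurIPS*, 2023.

[8] A. Beznosikov, S. Horváth, P. Richtárik, and M. Safaryan, "On biased compression for distributed learning," *J. Mach. Learn. Res.*, 2023.

[9] A. Khaled and P. Richtárik, "Better theory for SGD in the nonconvex world," *Trans. Mach. Learn. Res.*, 2023.

[10] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[11] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023; arXiv:1912.02365.

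[12] A. Shyam and B. Bullins, "On the limits of biased derivative information for nonconvex stochastic optimization," arXiv:2606.19553, 2026.

[13] S. P. Karimireddy, L. He, and M. Jaggi, "Byzantine-robust learning on heterogeneous datasets via bucketing," *ICLR*, 2022.

[14] B. Ruan, X. Wang, and Y.-F. Liu, "Byzantine-robust distributed SGD: A unified analysis and tight error bounds," arXiv:2604.10179, 2026.

[15] F. John, "Rotation and strain," *Comm. Pure Appl. Math.*, 1961.
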